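# Normalized alternating least squares with one polyhedral cone and generic weights

Claude

*Autonomous unpublished manuscript*

**Summary:**

De Leeuw (1977) proved that the normalized iterates of alternating least squares (ALS) on two cones accumulate only at stationary pairs. He obtained convergence only by adding an assumption such as countability of these pairs. We prove this countability, for pairs with positive but imperfect fit and for almost all least squares weights, when one cone in $\mathbb R^d$ is polyhedral and the other is merely closed.

The convergence theorem holds for all weight vectors outside a set of Hausdorff dimension at most $d-1$. It says that in every run that does not approach a perfect fit, the normalized iterates in a convex polyhedral cone converge. If the second cone is also convex, both normalized sequences converge in every run. Examples show that these restrictions are needed. Finally, a typical convex cone, in the sense of Baire, gives convergence for every inner product and every convex partner.

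## 0: Introduction

In nonmetric data analysis one cone $C_1$ contains the admissible transformations of the data, and another cone $C_2$ contains the vectors that the model can produce. The first cone is usually polyhedral, the standard example being $z_1\le\dots\le z_d$. Much less is known about the second. The ALS algorithm projects on the two cones in turn. Its iterates usually shrink to zero, so the question of interest is whether their directions converge.

De Leeuw (1977, theorems 12 and 13) showed that every accumulation point of the directions is *strongly desirable*: each member of the pair is a best direction for the other. If these best directions are unique, then the steps tend to zero. This still allows a continuum of accumulation points, and he suggested that conditions such as polyhedrality might give more.

Tenenhaus (1988) studied the algorithm for two convex polyhedral cones. Later convergence theorems for sets that need not intersect rest on Łojasiewicz-type inequalities, combined with a proximal term or with regularity conditions (Attouch, Bolte, Redont, and Soubeyran, 2010; Zhu and Li, 2018; Noll, 2021). The inequality is verified by taking *both* sets semialgebraic, subanalytic, or otherwise tame. Drusvyatskiy, Ioffe, and Lewis (2015) have a generic result, but it is local, it concerns intersection points, and it uses translations of two semialgebraic sets. Without tameness, the results of Felzenszwalb, Klivans, and Paul (2021) for a closely related iteration again leave a connected set of limit points.

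Our main theorem, T6, needs structure in one cone only. The cone $C_1$ is polyhedral, or a finite union of polyhedral cones, and $C_2$ is any closed cone. Neither cone is perturbed. We vary only the weights in the loss function $\sum w_i(x_i-y_i)^2$. Outside one set of weights, of dimension at most $d-1$, De Leeuw's theorem 13 becomes a convergence theorem for all runs that do not approach a perfect fit. For the iterates in a convex cone, his uniqueness hypothesis can be dropped as well.

The difficulty is that the $d$ weights need not move the optimality conditions in all directions, so the usual transversality argument is not available. Section 1 proves the dimension estimate that replaces it. Sections 2 and 3 apply the estimate, section 4 gives the examples, and section 5 describes cones for which no inner product is exceptional.

## 1: Weighted regression on a subspace

We work in $\mathbb R^d$, with $d\ge2$. The standard inner product and norm are $x\cdot y$ and $|x|$, and $\perp$ always refers to them. The coordinatewise product is $x\circ y$. A weight vector $w\in(0,\infty)^d$ defines the inner product $\langle x,y\rangle=(w\circ x)\cdot y$, with norm $\|x\|$ and unit sphere $S$.

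We use the following facts on semialgebraic sets (Bochnak, Coste, and Roy, 1998, chapters 2 and 9). Such a set is a finite union of smooth submanifolds, and its dimension is the largest dimension of a submanifold it contains. The submanifolds can be chosen so that a given semialgebraic map is smooth and of constant rank on each of them.

Fix a subspace $L$, and let $P_w$ be the weighted least squares projector on $L$. For $y\in\mathbb R^d$ and $0<g<1$ put
$$m=P_wy,\qquad e=y-m,\qquad r=m-gy,\qquad q=w\circ r .$$
These are smooth rational functions of $(y,w,g)$. We have $e+r=(1-g)y$, and the normal equations are
$$w\circ e=(1-g)\,w\circ y-q\ \perp\ L. \tag{1}$$

The map $w\mapsto q$ can be degenerate for all weights. For example, if $L$ is a coordinate subspace and $y_i=0$, then $q_i=0$ identically. To measure the degeneracy, let $Y(y)$ be the set of all $z\in\mathbb R^d$ with the following two properties.

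(i) $z_i=0$ whenever $y_i=0$.

(ii) If $y$ agrees on an index set $I$ with some vector of $L$, then $z$ also agrees on $I$ with some vector of $L$.

Then $Y(y)$ is a subspace containing $y$. Only finitely many subspaces arise in this way, and each set $\{y:Y(y)=Y\}$ is semialgebraic.

**T1:** Fix $y$, $g$, a vector $q_0\in\mathbb R^d$, and $z\in Y(y)$. On the set of weight vectors with $q=q_0$, the function $h(w)=(w\circ y)\cdot z$ takes only finitely many values.

**Proof:** Let $V$ be the complex algebraic set of all $(w,m)$, with $w\in\mathbb C^d$ and $m$ in the complexification of $L$, such that
$$w\circ(m-gy)=q_0,\qquad (1-g)(w\circ y)\cdot\ell=q_0\cdot\ell\quad\text{for all }\ell\in L .$$
Here the dot product is extended bilinearly. By (1), each of the weight vectors in question gives a point of $V$.

We show that $h$ is bounded on $V$. Suppose $|h|\to\infty$ along a sequence in $V$. After passing to a subsequence, there is an index set $I$ such that $|w_i|\to\infty$ for $i\in I$, while the other $w_i$ stay bounded. For $i\in I$ we have $m_i-gy_i=q_{0i}/w_i\to0$. Thus the vectors $\operatorname{Re}(m)/g$ of $L$ converge to $y$ on $I$. The restrictions to $I$ of the vectors of $L$ form a closed set, so $y$ agrees on $I$ with a vector of $L$. By (ii), $z$ agrees on $I$ with some $\ell\in L$. But then
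$$h=\frac{q_0\cdot\ell}{1-g}+\sum_{i\notin I}w_iy_i(z_i-\ell_i)$$
is bounded along the subsequence, a contradiction.

By Chevalley's theorem, a polynomial maps a complex algebraic set onto a subset of $\mathbb C$ that is finite or has finite complement (Harris, 1992, lecture 3). Since $h(V)$ is bounded, it is finite. Q.E.D.

We write $\pi_Y$ for the standard orthogonal projector on a subspace $Y$.

**T2:** Fix $y$ and $g$, and let $Y=Y(y)$. For every $b\in Y$, the set $F$ of weight vectors with $\pi_Yq=b$ has dimension at most $d-\dim Y$.

**Proof:** Suppose $F$ is not empty. It is semialgebraic, so it contains a smooth manifold $M$, with $\dim M=\dim F$, on which the map $w\mapsto q$ has constant rank and the index set
$$J=\{i:y_i=m_i=0\}$$
is constant. Fix $w\in M$, and write the tangent vectors of $M$ at $w$ as $w\circ t$, where $t$ ranges over a subspace $T$.

Differentiating (1) shows that the derivative of $m$ in the direction $w\circ t$ is $P_w(t\circ e)$. The derivative of $q$ is therefore
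$$Q(t)=w\circ\big(t\circ r+P_w(t\circ e)\big).$$
Let $T_0=\{t\in T:Q(t)=0\}$, so that $\dim M=\dim Q(T)+\dim T_0$. It suffices to find a subspace of dimension $\dim Y+\dim T_0$ that is orthogonal to $Q(T)$.

Since $\pi_Yq$ is constant on $M$, we have $Q(T)\perp Y$. Next, the expression
$$Q(t')\cdot(t\circ e)=\sum_i w_it_it_i'r_ie_i+\langle P_w(t'\circ e),\,t\circ e\rangle$$
is symmetric in $t$ and $t'$. Hence $Q(T)\perp t\circ e$ for every $t\in T_0$. For $i\in J$ the coordinate $q_i$ vanishes on $M$, so all vectors of $Q(T)$ vanish on $J$. Let $\tilde e$ be $e$ with its coordinates in $J$ replaced by ones. Then
$$Q(T)\ \perp\ Y+\{t\circ\tilde e:t\in T_0\}. \tag{2}$$

It remains to prove that $t\in T_0$ and $t\circ\tilde e\in Y$ together imply $t=0$.

From $Q(t)=0$ we get $t\circ r=-P_w(t\circ e)$. Thus $t\circ r\in L$, and $(1-g)\,t\circ y=t\circ e-P_w(t\circ e)$ is orthogonal to $L$ in the weighted inner product. Consequently
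$$\sum_i w_it_i^2y_ir_i=0. \tag{3}$$
By the constant rank theorem, $w\circ t$ is tangent to a curve in $M$ along which $q$ is constant. For each $z\in Y$, T1 shows that $(w\circ y)\cdot z$ is constant along this curve. Differentiation gives $w\circ t\circ y\perp Y$.

We apply this to the vector $t\circ\tilde e$ of $Y$. Using $y\circ\tilde e=y\circ e$, the identity $e=(1-g)y-r$, and (3), we find
$$0=\sum_i w_it_i^2y_ie_i=(1-g)\sum_i w_it_i^2y_i^2 .$$
Thus $t_i=0$ if $y_i\ne0$. If $y_i=0$, then $t_i\tilde e_i=0$ by (i), while $\tilde e_i\neq0$ by the definition of $J$. Hence $t=0$, and the sum in (2) has dimension $\dim Y+\dim T_0$. Q.E.D.

It is essential that T2 holds for every $y$ and every $b$. An arbitrary second cone may place all its relevant points and normals in a set that a generic statement would ignore.

When $q_0$ has no zero coordinates, the equations in T1 are the critical equations of a linear combination of logarithms of affine functions, plus a linear term. Nonisolated critical points of such logarithmic functions are studied by Cohen, Denham, Falk, and Varchenko (2011). We do not need their results.

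## 2: Strongly desirable pairs

All cones in this paper are closed. A *projection* of a point on a cone is any nearest point in the norm $\|\cdot\|$. We recall two elementary facts, valid for every inner product (De Leeuw, 1977, sections 1 and 2).

(R1) If $\hat x\ne0$ is a projection of $x$ on $C$, then $\hat x/\|\hat x\|$ maximizes $\langle x,\cdot\rangle$ over $C\cap S$, with value $\|\hat x\|$. Conversely, if $y$ is a maximizer with value $\gamma>0$, then $\gamma y$ is a projection of $x$.

(R2) If $C$ is convex, then $\hat x\in C$ is the projection of $x$ if and only if $\langle x-\hat x,\hat x\rangle=0$ and $\langle x-\hat x,z\rangle\le0$ for all $z\in C$.

A pair $(x,y)$ is *strongly desirable* if $x$ maximizes $\langle\cdot,y\rangle$ over $C_1\cap S$ and $y$ maximizes $\langle x,\cdot\rangle$ over $C_2\cap S$. Its *value* is $\langle x,y\rangle$. Let $D(w)$ be the set of strongly desirable pairs for the weights $w$ whose value lies strictly between zero and one.

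We write $\mathcal H^k$ for $k$-dimensional Hausdorff measure. Eilenberg's inequality (Federer, 1969, 2.10.25) states that if $f$ is a Lipschitz map between Euclidean spaces, then for every set $A$
$$\int^*\mathcal H^k\big(A\cap f^{-1}(v)\big)\,d\mathcal H^l(v)\le c\,\mathcal H^{k+l}(A). \tag{4}$$
The integral is an upper integral, and $c$ depends only on $k$, $l$, and the Lipschitz constant.

In this section $C_1$ is a finite union of convex polyhedral cones, and $C_2$ is an arbitrary closed cone.

**T3:** The set $D=\{(w,x,y):(x,y)\in D(w)\}$ is a countable union of sets of finite $\mathcal H^d$ measure.

**Proof:** For a subspace $L$, let $Z_L$ consist of all $(y,w,g)$ with $y\in C_2\setminus\{0\}$ and $0<g<1$ such that $gy$ is a projection of $m=P_wy$ on $C_2$. This set is invariant under multiplication of $y$ by positive numbers, and $m\neq0$ on it.

Suppose $(x,y)\in D(w)$ has value $\gamma$. By (R1), $\gamma x$ is a projection of $y$ on $C_1$. It lies in the relative interior of a face of one of the polyhedral pieces, and so it is also the projection of $y$ on the span $L$ of that face. Thus $m=\gamma x$. By (R1) again, $\gamma^2y$ is a projection of $m$ on $C_2$, so that $(y,w,\gamma^2)\in Z_L$. Only finitely many subspaces $L$ occur.

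We first show that $Z_L$ has $\sigma$-finite $\mathcal H^{d+1}$ measure. It is enough to consider the part $Z$ of $Z_L$ on which $Y(y)$ is a fixed subspace $Y$ and all weights are at most a fixed integer $k$.

Take two points $(y,w,g)$ and $(y',w',g')$ of $Z$, with corresponding vectors $q$ and $q'$. For the weights $w$, the vector $y$ is a projection of $m/g$ on $C_2$. Expanding $\|m/g-y\|^2\le\|m/g-y'\|^2$ gives
$$q\cdot(y'-y)\le\tfrac12 g\|y'-y\|^2\le\tfrac12k|y'-y|^2 .$$
We add the same inequality with the two points interchanged. Since $y-y'\in Y$, the vectors $b=\pi_Yq$ and $b'=\pi_Yq'$ satisfy
$$(b-b')\cdot(y-y')\ge-k|y-y'|^2.$$
Put $a=b+(k+1)y\in Y$, and define $a'$ similarly. Then $(a-a')\cdot(y-y')\ge|y-y'|^2$, and hence
$$|y-y'|\le|a-a'|,\qquad |b-b'|\le(k+2)|a-a'|. \tag{5}$$

Now consider the map $\Theta(y,w,g)=(y,\pi_Yq,g)$ on the semialgebraic set
$$\{y:Y(y)=Y\}\times(0,\infty)^d\times(0,1).$$
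This set contains $Z$, and its definition does not involve $C_2$. Write it as a finite union of manifolds on which $\Theta$ has constant rank. By T2 and the constant rank theorem, the kernel of the derivative of $\Theta$ on each manifold has dimension at most $d-\dim Y$.

At any point of such a manifold we can therefore choose a linear map $\chi$ into $\mathbb R^{d-\dim Y}$ for which $(\Theta,\chi)$ has injective derivative. On a neighbourhood of the point in the manifold, $(y,w,g)$ is then a Lipschitz function of $(\Theta,\chi)$. By (5), on the part of $Z$ in this neighbourhood it is a Lipschitz function of
$$(a,g,\chi)\in Y\times\mathbb R\times\mathbb R^{d-\dim Y}.$$
This space has dimension $d+1$, and countably many of the neighbourhoods cover $Z$. Thus $Z_L$ has $\sigma$-finite $\mathcal H^{d+1}$ measure.

Finally we remove the scale of $y$. By (4), applied to the function $|y|$, there is a $\tau>0$ for which the slice $Z_L\cap\{|y|=\tau\}$ has $\sigma$-finite $\mathcal H^d$ measure. The map
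$$(y,w,g)\mapsto(w,\ m/\|m\|,\ y/\|y\|)$$
is locally Lipschitz on the slice. By scale invariance, the images of the finitely many slices cover $D$. Q.E.D.

**T4:** a: For almost all $w$, the set $D(w)$ is at most countable.

b: The set $E=\{w:\mathcal H^1(D(w))>0\}$ has $\sigma$-finite $\mathcal H^{d-1}$ measure. In particular it has Hausdorff dimension at most $d-1$, and Lebesgue measure zero.

**Proof:** Write $D=\bigcup A_j$ with $\mathcal H^d(A_j)<\infty$, and apply (4) to the map $(w,x,y)\mapsto w$. The choice $k=0$, $l=d$ shows that almost every fibre of $A_j$ is finite, which proves a. The choice $k=1$, $l=d-1$ shows that the weights whose fibre in $A_j$ has $\mathcal H^1$ measure larger than $1/i$ form a set of finite $\mathcal H^{d-1}$ measure. The union of these sets over $i$ and $j$ is $E$. Q.E.D.

The bound in T4:b is attained. In $\mathbb R^4$, let $C_1$ consist of the vectors $(s,t,0,0)$ and $C_2$ of the vectors $(s,t,s,t)$. On the hypersurface $w_1w_4=w_2w_3$ the two principal angles coincide, and $D(w)$ contains a closed curve. Adding zero coordinates gives an example for every $d\geq4$.

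The substitution leading to (5) is due to Minty (1962). The rectifiability of the normal bundle of a closed set, which it expresses, is well known (Hug, Last, and Weil, 2004). The new ingredient is T2, which allows us to pass from normals to weights without gaining dimension.

## 3: Convergence of ALS algorithms

A *run* starts with $x_0\in C_1$. It takes for $y_n$ any projection of $x_n$ on $C_2$, and for $x_{n+1}$ any projection of $y_n$ on $C_1$. We exclude the trivial case $y_0=0$. All iterates are then nonzero, because consecutive iterates have a positive inner product. A bar under a vector denotes normalization, $\underline x=x/\|x\|$, and we put
$$\gamma_n=\langle\underline x_n,\underline y_n\rangle,\qquad \beta_n=\langle\underline x_{n+1},\underline y_n\rangle .$$

A run satisfies condition (U) if, at each accumulation point $(x,y)$ of $\{(\underline x_n,\underline y_n)\}$, the functions $\langle\cdot,y\rangle$ on $C_1\cap S$ and $\langle x,\cdot\rangle$ on $C_2\cap S$ have unique maximizers. This is the hypothesis of De Leeuw's theorem 13.

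The next theorem collects known facts. Parts a and b are essentially De Leeuw's, and part c is the spherical form of an argument of Bauschke and Noll (2013).

**T5:** The following hold for every inner product and every run.

a: The sequence $\gamma_n$ is nondecreasing, with a limit $\gamma_\infty\in(0,1]$. Every accumulation point of $\{(\underline x_n,\underline y_n)\}$ is strongly desirable, with value $\gamma_\infty$. In particular $\gamma_\infty<1$ if $C_1\cap C_2=\{0\}$.

b: If $C_1$ is convex, then $\|\underline x_{n+1}-\underline x_n\|\to0$. If $C_2$ is convex, then $\|\underline y_{n+1}-\underline y_n\|\to0$. Under (U) both conclusions hold.

c: If $\gamma_\infty=1$ and both cones are finite unions of closed convex cones, then $\{\underline x_n\}$ and $\{\underline y_n\}$ converge.

**Proof:** By (R1) we have $0<\gamma_n\le\beta_n\le\gamma_{n+1}\le1$. The maximum of $\langle\underline x_n,\cdot\rangle$ over $C_2\cap S$ is $\gamma_n$, and that of $\langle\cdot,\underline y_n\rangle$ over $C_1\cap S$ is $\beta_n$. Passing to the limit proves a.

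If $C_1$ is convex, then (R2) gives $\gamma_n\le\beta_n\langle\underline x_n,\underline x_{n+1}\rangle$, so that $\langle\underline x_n,\underline x_{n+1}\rangle\to1$. The argument for $C_2$ is the same. Under (U), let $(x,y,x',y')$ be an accumulation point of $(\underline x_n,\underline y_n,\underline x_{n+1},\underline y_{n+1})$. Both $x$ and $x'$ are maximizers for $y$, so $x'=x$. It then follows in the same way that $y'=y$. This proves b.

For c, let $z_0,z_1,\dots$ be the sequence $\underline x_0,\underline y_0,\underline x_1,\dots$. Its steps tend to zero. Take an accumulation point $z$, and choose $0<\varepsilon<1$ such that every convex piece within distance $2\varepsilon$ of $z$ contains $z$.

If $k$ is large and $\|z_k-z\|<\varepsilon$, then $z_{k+1}$ lies in a piece of its cone that contains $z$. The projection of $z_k$ on this piece is $\beta z_{k+1}$ for some $0<\beta\le1$. By (R2),
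$$0<\langle z,z_k\rangle\le\beta\langle z,z_{k+1}\rangle\le\langle z,z_{k+1}\rangle .$$
Thus $\|z_k-z\|$ is eventually nonincreasing, and its limit must be zero. Q.E.D.

We now come to the main theorem.

**T6:** Let $C_1\subset\mathbb R^d$ be a finite union of convex polyhedral cones, and let $C_2$ be any closed cone. There is a set $E$ of weight vectors, depending only on the two cones and of Hausdorff dimension at most $d-1$, such that the following hold for every $w\notin E$ and every run.

a: If $\gamma_\infty<1$ and $C_1$ is convex, then $\{\underline x_n\}$ converges. If $\gamma_\infty<1$ and $C_2$ is convex, then $\{\underline y_n\}$ converges.

b: If $\gamma_\infty<1$ and (U) holds, then both sequences converge.

c: If $C_1$ and $C_2$ are convex, then both sequences converge, whatever the value of $\gamma_\infty$.

**Proof:** Take $E$ from T4, and suppose $\gamma_\infty<1$. By T5:a, the set $\Omega$ of accumulation points of $\{\underline x_n\}$ lies in the image of $D(w)$ under $(x,y)\mapsto x$. Hence $\mathcal H^1(\Omega)=0$.

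If the steps of a bounded sequence tend to zero, then its set of accumulation points is connected (Ostrowski, 1966, chapter 28). The diameter of a connected set is at most its $\mathcal H^1$ measure. Thus $\{\underline x_n\}$ converges as soon as its steps tend to zero, and the same is true for $\{\underline y_n\}$.

Parts a and b now follow from T5:b. Part c follows from part a if $\gamma_\infty<1$, and from T5:c if $\gamma_\infty=1$. Q.E.D.

For example, let $C_1$ be the cone of a monotone regression problem, and let $C_2$ be any closed model cone that meets it only in the origin. Draw the weights once from a distribution with a density, which may be concentrated as close to equal weights as we like. With probability one, the normalized transformed data then converge for all starting points and for all ways of breaking ties.

## 4: Examples of nonconvergence

Each of the three restrictions in T6 is needed. The simplest one concerns the iterates in a nonconvex cone. Let $C_1$ be the ray through $(1,0)$, and let $C_2$ consist of the rays through $(1,1)$ and $(1,-1)$. Then $\underline y_n$ can alternate between two points for all weights.

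The next result shows that the exceptional set cannot be omitted, even for convex cones. It can contain any prescribed weight vector.

**T7:** Let $d\ge4$, and let $C_1\ne\mathbb R^d$ be a convex polyhedral cone of dimension at least three. Fix an inner product and a number $0<\gamma<1$. Then there are a closed convex cone $C_2$ with $C_1\cap C_2=\{0\}$, and a run with $\gamma_\infty=\gamma$, for which $\{\underline x_n\}$ accumulates at every point of a circle.

**Proof:** There is a unit vector $\nu$ with $\langle\nu,\cdot\rangle\le0$ on $C_1$, and a three-dimensional subspace $V$ on which $\langle\nu,\cdot\rangle=0$, such that $C_1\cap V$ has interior in $V$. To see this, use a facet if $C_1$ has dimension $d$, and $C_1$ itself otherwise.

Choose spherical coordinates on $V\cap S$, and $0<\varphi<\pi/4$, so that the cap of colatitude at most $2\varphi$ lies in $C_1$. For large $s$, let $c(s)$ be the point with longitude $s$ and colatitude $\varphi+1/s$. The derivatives $c'$ and $c''$ are bounded. Comparing longitudes in the first case below, and colatitudes in the second, we find a constant $\kappa>0$ with
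$$\|c(s)-c(s')\|\ge\begin{cases}\kappa|s-s'|&\text{if }|s-s'|\le1,\\ \kappa\min(s,s')^{-2}&\text{if }|s-s'|>1.\end{cases}\tag{6}$$

For $k\ge k_0$ put $s_k=\log k$, $u_k=c(s_k)$, and
$$\rho_k=\gamma\exp\Big(-\int_{s_k}^\infty\|c'(s)\|^2e^{-s}\,ds\Big),\qquad z_k=\rho_ku_k+(1-\rho_k^2)^{1/2}\nu .$$
Let $C_2$ be the closed convex cone generated by the unit vectors $z_k$. On this cone $\langle\nu,z\rangle\ge(1-\gamma^2)^{1/2}\|z\|$, so it meets $C_1$ only in the origin. By (R2), the projection of $z_k$ on $C_1$ is $\rho_ku_k$. We show that, if $k_0$ is large, the projection of $u_k$ on $C_2$ is a positive multiple of $z_{k+1}$.

For $j,k\ge k_0$ with $j\ne k+1$ put
$$\Delta=u_j-u_{k+1},\qquad b=u_{k+1}-u_k,\qquad\eta=\rho_j/\rho_{k+1}-1 .$$
We claim that, uniformly in $j$ and $k$ as $k_0\to\infty$,
$$\|b\|=O(\|\Delta\|),\qquad\eta=o(\|\Delta\|),\qquad\eta-\langle\Delta,b\rangle=o(\|\Delta\|^2). \tag{7}$$
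Write $s=s_{k+1}$ and $h=s_j-s$, and observe that $|h|\ge e^{-s}/2$. If $|h|\le1$, then
$$b=e^{-s}c'(s)+O(e^{-2s}),\qquad\Delta=hc'(s)+O(h^2),\qquad\eta=he^{-s}\|c'(s)\|^2+O(h^2e^{-s}).$$
Thus $\eta-\langle\Delta,b\rangle=O(h^2e^{-s})$, and (7) follows from (6). If $|h|>1$ and $\sigma=\min(s,s_j)$, then $b$ and $\eta$ are $O(e^{-\sigma})$, while $\|\Delta\|\ge\kappa\sigma^{-2}$. Again (7) follows.

Since the $u_k$ are unit vectors, (7) gives
$$\frac{\langle z_j-z_{k+1},u_k\rangle}{\rho_{k+1}}=\eta\big(1-\tfrac12\|\Delta+b\|^2\big)-\tfrac12\|\Delta\|^2-\langle\Delta,b\rangle=-\big(\tfrac12+o(1)\big)\|\Delta\|^2 .$$
It also gives $\|z_j-z_{k+1}\|=(\gamma+o(1))\|\Delta\|$. Put $\alpha_k=\langle z_{k+1},u_k\rangle$, so that $0<\alpha_k\le\rho_{k+1}$. For large $k_0$ we obtain
$$\begin{aligned}\langle z_j,u_k-\alpha_kz_{k+1}\rangle&=\langle z_j-z_{k+1},u_k\rangle+\tfrac12\alpha_k\|z_j-z_{k+1}\|^2\\&\le\tfrac12\rho_{k+1}\big(\gamma^2-1+o(1)\big)\|\Delta\|^2\le0 .\end{aligned}$$
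For $j=k+1$ the left side is zero. By (R2), the projection of $u_k$ on $C_2$ is $\alpha_kz_{k+1}$.

The run starting at $u_{k_0}$ therefore has $\underline x_n=u_{k_0+n}$ and $\gamma_n=\alpha_{k_0+n}\to\gamma$. Since $s_k\to\infty$ and $s_{k+1}-s_k\to0$, it accumulates at every point of colatitude $\varphi$. Q.E.D.

Finally, the condition $\gamma_\infty<1$ cannot be removed from T6:a.

**T8:** Let $C_1$ be the hyperplane $z_4=0$ in $\mathbb R^4$. There is a closed cone $C_2$ such that, for every weight vector, some run has $\gamma_\infty=1$ and a nonconvergent sequence $\{\underline x_n\}$.

**Proof:** Take the spiral $c$ of the previous proof on the standard unit sphere of $\mathbb R^3$, for $s$ in a half-line on which (6) holds. Put $u(s)=(c(s),0)$ and $z(s)=(c(s),e^{-s^2})$. Let $C_2$ be the closure of the union of the rays through the points $z(s)$.

For any weights, the projection of $z(s)$ on $C_1$ is $u(s)$. The angle $\theta(s)$ between these vectors satisfies
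$$\tan\theta(s)=w_4^{1/2}e^{-s^2}/\|u(s)\|.$$
Thus $\theta(s)\to0$, and $\theta'(s)<0$ for large $s$.

A ray of $C_2$ nearest to $u(s)$ makes an angle of at most $\theta(s)$ with it. The limit circle of the spiral is at a distance of order $1/s$. Hence, for large $s$, (6) shows that this ray passes through some $z(s')$ with $s'-s=O(e^{-s^2})$. Moreover
$$\theta(s')\le\angle(u(s),z(s'))\le\theta(s),$$
so that $s'\ge s$. A run starting far enough along the spiral therefore visits directions $u(s_n)$ with $s_n$ nondecreasing.

Suppose $s_n$ has a finite limit $s$. By continuity, the smooth function $s'\mapsto\angle(u(s),z(s'))$ has a minimum at $s'=s$. It majorizes $\theta$ and equals $\theta$ at that point. This gives $\theta'(s)=0$, a contradiction. Hence $s_n\to\infty$ and $s_{n+1}-s_n\to0$. It follows that $\gamma_\infty=1$, and that the directions accumulate on a closed curve. Q.E.D.

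Spirals are a traditional source of such examples. T7 adapts the idea behind the nonconvergent gradient trajectories of Absil, Mahony, and Andrews (2005). T8 is close to the constructions of Bauschke and Noll (2013, 2014).

## 5: Convergence for all inner products

By T7, polyhedrality of one cone does not give convergence for a prescribed inner product. We now show that a quite different condition on one cone does.

A *continuum* is a compact connected set with more than one point. We call a closed convex cone $C$ *rough* if there is no continuum $\Omega\subset\{x\in C:|x|=1\}$ carrying a Lipschitz map $p:\Omega\to\mathbb R^d\setminus\{0\}$ such that
$$p(x)\cdot x=0,\qquad p(x)\cdot z\le0\quad\text{for all }z\in C .$$

**T9:** If $C_1$ and $C_2$ are closed convex cones, and one of them is rough, then $\{\underline x_n\}$ and $\{\underline y_n\}$ converge for every inner product and every run.

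**Proof:** Let the inner product be $Wx\cdot y$, with $W$ symmetric and positive definite. By T5:c we may assume $\gamma=\gamma_\infty<1$. We treat the case in which $C_1$ is rough, the other being symmetric.

By T5:b, the set $\Omega$ of accumulation points of $\{\underline x_n\}$ is compact and connected. Each $x\in\Omega$ belongs to a strongly desirable pair $(x,y(x))$, where $\gamma y(x)$ is the projection of $x$ on $C_2$. Projection on a convex set is nonexpansive, so
$$p(x)=W\big(y(x)-\gamma x\big)$$
is Lipschitz on $\Omega$. It is nonzero because $\gamma<1$. Since $\gamma x$ is the projection of $y(x)$ on $C_1$, (R2) gives $p(x)\cdot x=0$, and $p(x)\cdot z\le0$ for all $z\in C_1$.

Radial projection of $S$ on the standard unit sphere is bi-Lipschitz. Roughness therefore forces $\Omega$ to be a single point. Convergence of $\{\underline y_n\}$ follows from the continuity of the projection. Q.E.D.

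Let $\mathcal K$ be the complete metric space of nonempty compact convex subsets of $\mathbb R^{d-1}$, with the Hausdorff distance. In suitable coordinates, every nonzero pointed closed convex cone has the form
$$C(K)=\{t(z,1):t\ge0,\ z\in K\},\qquad K\in\mathcal K .$$

**T10:** The cone $C(K)$ is rough for all $K$ in a dense $G_\delta$ subset of $\mathcal K$.

**Proof:** Let $\mathcal F_j$ consist of those $K$ that contain a continuum of diameter at least $1/j$ carrying a $j$-Lipschitz field $n$ of unit outer normals to $K$. If $C(K)$ is not rough, then $K$ lies in some $\mathcal F_j$. Indeed, we can move the continuum radially to $K\times\{1\}$, and normalize the first $d-1$ coordinates of $p$, which cannot all vanish.

Each $\mathcal F_j$ is closed. If $K_i\to K$ with $K_i\in\mathcal F_j$, then a subsequence of the graphs of the normal fields converges in the Hausdorff distance. Connectedness, the diameter bound, the Lipschitz inequality, and the support inequalities all pass to the limit. It remains to approximate an arbitrary $K$ by a set that lies in no $\mathcal F_j$.

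Let $a_1,a_2,\dots$ be dense in $\mathbb R$, put $c_k=2^{-k}(1+|a_k|)^{-2}$, and define
$$G(t)=\sum_k c_k|t-a_k|^{3/2},\qquad f(z)=\operatorname{dist}(z,K)^2-\delta^2+\varepsilon\sum_{i=1}^{d-1}G(z_i).$$
These functions are convex and continuously differentiable. Given $\delta>0$, take $\varepsilon>0$ so small that $f<0$ on $K$. Then $K'=\{f\le0\}$ is within distance $\delta$ of $K$, and its only unit outer normal at a boundary point is $n=\nabla f/|\nabla f|$.

Suppose $n$ is $j$-Lipschitz on a continuum $\Omega$ in the boundary of $K'$, and let $A$ be the maximum of $|\nabla f|$ on $K'$. For $z,z'\in\Omega$, both $n(z)\cdot(z-z')$ and $n(z')\cdot(z'-z)$ are nonnegative. Hence
$$(\nabla f(z)-\nabla f(z'))\cdot(z-z')\le A\,(n(z)-n(z'))\cdot(z-z')\le Aj|z-z'|^2. \tag{8}$$

Choose $B>Aj/\varepsilon$. Every $a_k$ has a neighbourhood on which
$$(G'(t)-G'(t'))(t-t')\ge B(t-t')^2, \tag{9}$$
because the second derivative of the $k$-th term of $G$ tends to infinity at $a_k$, and the other terms are convex.

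Every point of a continuum lies in arbitrarily small subcontinua (Nadler, 1992, chapter 5). If the first coordinate is not constant on $\Omega$, then it takes one of the values $a_k$. We can then replace $\Omega$ by a subcontinuum on which all pairs of first coordinates satisfy (9). If the first coordinate is constant, (9) holds trivially.

Treat the remaining coordinates in the same way, one after the other. On the resulting continuum, the left side of (8) is at least $\varepsilon B|z-z'|^2$, since the squared distance is convex. This contradicts (8). Q.E.D.

Category theorems on the irregular curvature of convex surfaces are classical; see Zamfirescu (1980). T9 and T10 turn such irregularity into a convergence theorem in which one residual set of cones serves for all convex partners, all inner products, and all starting points. In particular, for a typical convex $C_2$ no weights have to be excluded in T6:c.

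Some questions remain. Our theorems give no rate of convergence, and T6 does not tell us whether a particular weight vector is exceptional. The dimension $d-1$ is best possible in T4, but we do not know whether the weights that actually admit a nonconvergent run in T6:c can form so large a set. Nor do we know whether almost all weights give convergence for two arbitrary closed convex cones.
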